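# Optimal Inferable Signaling with Unrestricted Signal Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a receiver learns a signaling scheme from samples, the sender controls both what each signal means and how often it is observed. We study the sender's optimal scheme over all signal spaces. We show that a linear program determines the optimal reward, up to an additive error and a constant factor in the number of samples. The factor does not depend on the number of states, the prior, or the utilities. As the number of samples grows, the optimal reward converges to an explicit concavification that can exceed the Bayesian persuasion value. In random games with many states, it does so with high probability unless the sender already obtains their favorite action in every state. Near-optimal schemes then need a number of signals proportional to the number of samples. For any fixed number of actions, we give a polynomial-time algorithm that nearly matches the best scheme when given a constant factor more samples. Without extra samples, we show that approximation is NP-hard for three actions.

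## I. Introduction

In Bayesian persuasion, a sender commits to a rule for signaling a hidden state to a receiver [1]. If the receiver knows the rule, one signal per action suffices, and a linear program gives the optimal scheme.

Probine, Karabag, and Topcu [2] study a receiver who estimates the posterior of each signal from past rounds. They ask how to maximize the sender's reward at round $k$. They propose two local search methods over action recommendations, without optimality guarantees, and their bounds and experiments favor small signal spaces.

We address their question without restricting the signals. Splitting a signal into synonyms preserves its posterior but divides its samples among the copies. Merging signals is therefore no longer harmless, and the design problem becomes a packing problem.

We first show that the fractional relaxation of this packing problem is tight, up to an error $\epsilon$ and a factor $L$ in the number of samples (Theorem 1). The factor depends only on $\epsilon$ and the number of actions. The result needs no assumption on margins or ties, and it identifies the limit of the optimal reward in every finite game.

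We then compare this limit with the known-commitment value. The limit can be close to one when the known-commitment value is close to zero. A strict gain is typical in random games with many states (Theorem 2), and obtaining it takes $\Theta(k)$ signals. In these games, every method that searches over action recommendations stays suboptimal as $k$ grows.

We finally give an algorithm that attains the guarantee of Theorem 1 in polynomial time for any fixed number of actions (Theorem 3). The extra samples cannot be dropped, even with three actions (Theorem 4). The corresponding Stackelberg problem needs no extra samples, so the obstruction comes from signaling.

### A. Related work

*1) Persuading receivers who learn:* Sood and Best [3] prove, under a regularity condition, that the sender's optimal reward converges to the persuasion value for a fixed finite message set. We show that the conclusion fails when the sender chooses the message set. Chen and Lin [4] give an example in which a sender exploits an empirical learner by changing the scheme over time, whereas our sender commits to one scheme. De Clippel and Zhang [5] study concavification and the revelation principle under deterministic belief distortions. Here the distortion is random, and the sender selects its size.

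*2) Computing commitments under limited information:* Stackelberg games with sampled commitments appear in [6]–[8]. Muthukumar and Sahai [7] show that a leader gains at most $O(k^{-1/2})$ over the Stackelberg value in a fixed game. They also note that the existence of an approximation scheme was unclear. Persuasion is hard with limited messages [9] or approximate best responses [10], in reductions where the number of actions grows. Our reduction uses three actions.

*3) Techniques:* Our relaxation is a configuration program [11], and we use randomized rounding [12]. Covering random sums by treating large terms explicitly and matching moments of small terms follows [13]–[15]. Well-conditioned bases are a standard tool in $\ell_1$ sampling [16]. We use them to repair signals after rounding, which removes the number of states from $L$.

## II. Preliminaries

We write $|x|$ for the $\ell_1$ norm, $\mathsf{TV}$ for total variation distance, and $\mathsf{Bin}$ and $\mathsf{Poi}$ for binomial and Poisson laws. The constant $C$ is absolute, while $C_m$ depends only on $m$. Both may change between lines. A *box* is a product of intervals, each of which may be open, closed, half-open, unbounded, or a single point.

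**Bayesian persuasion.** A game has a set $\Omega$ of $n$ states, a prior $\mu$ with full support, and a set $A$ of $m\ge2$ actions. The utilities are $u_S,u_R:\Omega\times A\to[0,1]$, with columns $u_S^a,u_R^a\in\mathbb R^\Omega$.

A scheme $\pi$ is a finite family $(x_s)_{s\in S}$ of nonzero, nonnegative vectors with sum $\mu$. The entry $x_s(\omega)$ is the joint probability of state $\omega$ and signal $s$. The signal has probability $p_s=|x_s|$ and posterior $y_s=x_s/p_s$.

For a nonzero vector $x\ge0$, the receiver's action $a(x)$ maximizes $\langle u_R^a,x\rangle$. Ties are broken by maximizing $\langle u_S^a,x\rangle$, and then by a fixed order.

Let $r=m(m-1)$. Let $d(\omega)\in\mathbb R^r$ list $u_R(\omega,a)-u_R(\omega,b)$ and $u_S(\omega,a)-u_S(\omega,b)$ for each unordered pair of actions. The signs of the coordinates of $\sum_\omega x(\omega)d(\omega)$, taken in $\{-,0,+\}$, determine $a(x)$.

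Let $B$ be the optimal known-commitment reward. The dual of the linear program over action recommendations gives $B=\min_{z\ge0}\langle\phi_z,\mu\rangle$, where

$$\phi_z(\omega)=\max_a\Big[u_S(\omega,a)+\sum_{b\ne a}z_{ab}\big(u_R(\omega,a)-u_R(\omega,b)\big)\Big].\tag{1}$$

**Probability tools.** We use three classical results.

**Fact 1** ([17]). $\mathsf{TV}(\mathsf{Bin}(K,p),\mathsf{Poi}(Kp))\le p$.

**Fact 2** ([18, Ch. III]). Let $Z_i\sim\mathsf{Poi}(\theta_i)$ be independent, and let the $c_i$ be real. The sum $\sum_ic_iZ_i$ lies in a given interval of length $\ell\ge1$ with probability at most $C\ell\,(\sum_i\theta_i\min\{1,c_i^2\})^{-1/2}$.

**Fact 3** ([19]). For each $r$ and $\eta>0$ there is an $N$ with the following property. Every finitely supported distribution on $\mathbb R^r$ agrees, within $\eta$ on every box, with the uniform distribution on some multiset of $N$ of its support points.

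## III. Setting and Problem Statement

We use the model of [2]. The receiver has one initial sample from each posterior and observes the state and signal of every past round. At round $k$, they thus hold $1+\mathsf{Bin}(k-1,p_s)$ independent samples from $y_s$. On seeing $s$, they play $\hat a_s=a(\hat y_s)$, where $\hat y_s$ is the empirical distribution of these samples. The sender's reward and optimal value are

$$IR_k(\pi)=\sum_s\mathbb E\langle u_S^{\hat a_s},x_s\rangle,\qquad V_k=\sup_\pi IR_k(\pi).$$

The supremum ranges over all finite signal spaces.

**Problem 1.** Characterize $V_k$. Does it converge to $B$?

**Problem 2** ([2]). Compute a scheme whose reward is close to $V_k$.

We also use a benchmark that averages over a window of about $\sqrt K$ rounds. For an integer $K\ge1$, let

$$\widetilde V_K=\sup_\pi\ \mathbb E_{J\sim\mathsf{Poi}(K)}\big[IR_{J+1}(\pi)\big].$$

Let $\Delta\ge1$ bound the ratio $|d_j(\omega)|/|d_j(\omega')|$ for all $j,\omega,\omega'$ with $d_j(\omega')\ne0$.

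**Proposition 1.** $|V_{K+1}-\widetilde V_K|\le\delta_K$, where $\delta_K=Cm^2\Delta^2K^{-1/7}$.

Our guarantees relative to $\widetilde V_K$ are uniform over all games with $m$ actions. Relative to the exact-round value $V_{K+1}$, they carry the additional error $\delta_K$.

We need one estimate on the receiver's regret $R(x,a)=\max_b\langle u_R^b-u_R^a,x\rangle$. We have $R(y,a(\hat y))\le|\hat y-y|$, and with $h$ samples the right side has mean at most $\sqrt{n/h}$. Since $\mathbb E[1/h]\le1/(kp_s)$,

$$\mathbb E\,R(x_s,\hat a_s)\le\sqrt{np_s/k}.\tag{2}$$

The same bound holds for the Poisson horizon, with $K$ in place of $k$.

## IV. Characterizing the optimal value

Under the Poisson horizon, signal $s$ has *intensity* $\theta=Kx_s$. Its count vector is $Y+Z$. Here $Y$ is the indicator vector of one draw from $\theta/|\theta|$, the $Z(\omega)\sim\mathsf{Poi}(\theta(\omega))$ count the other samples, and all of these variables are independent. Define

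$$q_\theta(a)=\mathbb P[a(Y+Z)=a],\qquad g(\theta)=\sum_aq_\theta(a)\langle u_S^a,\theta\rangle.$$

The scheme earns $K^{-1}\sum_sg(Kx_s)$. The sender therefore packs a supply $K\mu$ of samples into signals. Allowing fractional multiplicities $w_i$ gives the relaxation

$$\Lambda(K)=\sup\Big\{\frac1K\sum_iw_i\,g(\theta_i):\ w_i\ge0,\ \ 0\le\theta_i\le K\mu,\ \ \sum_iw_i\theta_i\le K\mu\Big\},\tag{3}$$

over finite families of nonzero intensities.

Let $W(y)=\sup_{\lambda>0}g(\lambda y)/\lambda$. This is the reward from posterior $y$ when the sender also chooses its mean sample size. Let $\operatorname{cav}W$ be the least concave function above $W$ on the simplex.

**Theorem 1.** *For $\epsilon\in(0,1)$, let $L=\lceil C_m\epsilon^{-2}\log(2/\epsilon)\rceil$. In every game with $m$ actions,*

$$\widetilde V_K\le\Lambda(K)\le V_k+\epsilon\qquad\text{for all }K\ge1\text{ and }k>LK.$$

*Consequently, $V_k$ converges to $V_\infty=\operatorname{cav}W(\mu)$.*

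The limit describes near-optimal schemes for large $k$. The sender picks posteriors $y_i$, weights $p_i$, and sample sizes $\lambda_i$ that nearly attain $\operatorname{cav}W(\mu)$. They then spread each $y_i$ evenly over $\lceil kp_i/\lambda_i\rceil$ synonyms.

*Proof roadmap.* We scale the multiplicities in (3) by almost $L$ and round them at random. Since $L$ does not grow with $n$, some states are then used beyond their supply. We cannot simply delete these states, because even a small deletion can move a posterior by many standard deviations. We instead identify a few statistics that control the receiver's action and restore them using the remaining states.

Fix $\eta\in(0,1/4)$, set $M=\eta^{-8}$, and take thresholds $t\in[0,\infty)^r$. A state is *large* if $|d_j(\omega)|>t_j$ for some $j$, and *small* otherwise. Let $\theta^{\rm lg}$ be the restriction of $\theta$ to large states.

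For a small state, let $\Phi_t(\omega)$ list the numbers $d_j(\omega)/t_j$ with $t_j>0$, together with their squares and pairwise products. Set $\Phi_t=0$ on large states. For $v\in\mathbb R^\Omega$, define

$$\|v\|_\square=\max_{\text{boxes }Q}\Big|\sum_{\omega:\,d(\omega)\in Q}v(\omega)\Big|.$$

**Lemma 1 (Stability).** *Suppose that nonzero intensities $\theta,\theta'$ satisfy*

- *(a) $\theta\{\omega:|d_j(\omega)|\ge t_j\}\ge M$ whenever $t_j>0$;*
- *(b) $\|\theta^{\rm lg}-\theta'^{\,\rm lg}\|_\square\le\eta$;*
- *(c) $\big\|\theta/|\theta|-\theta'/|\theta'|\big\|_\square\le\eta$;*
- *(d) $\big\|\sum_\omega(\theta(\omega)-\theta'(\omega))\Phi_t(\omega)\big\|_\infty\le1$.*

*Then $\mathsf{TV}(q_\theta,q_{\theta'})\le C_m\eta$.*

Each $\theta$ has *canonical thresholds*: $t_j$ is the largest positive number satisfying (a), or zero if there is none. Then $\theta\{|d_j|>t_j\}<M$ for each $j$, so $|\theta^{\rm lg}|\le rM$.

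**Lemma 2 (Repair).** *There is a number $\xi=\eta^{10}/C_m$ with the following property. Fix a nonzero intensity $\theta$, and let $O$ be a random set with $\mathbb P[\omega\in O]\le\xi$ for every state. With probability at least $1-\eta$, a linear program finds an intensity $\theta'$ that vanishes on $O$ and satisfies*

$$\theta'\le(1+\eta)\theta,\qquad|\theta'|=|\theta|,\qquad g(\theta')\ge g(\theta)-C_m\eta|\theta|.$$

Lemma 2 allows arbitrary dependence among the events $\omega\in O$.

## V. Beating the known-commitment value

Consider $n$ equally likely states. The receiver either guesses the state, earning one if correct and zero otherwise, or abstains and earns $1-1/n$. The sender earns one for a wrong guess and zero otherwise.

A receiver who knows the scheme guesses only when the error probability is at most $1/n$, so $B\le1/n$. A receiver with one sample always guesses. Taking $y=\mu$ and $\lambda\to0$ gives $V_\infty\ge1-1/n$.

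The gain in this example does not rely on the initial sample. Suppose the receiver lacks it and abstains on unseen signals. Then $\lambda=1$ still earns at least $(1-1/n)/e$, which exceeds $B$ for $n\ge4$.

The next result gives two limits on such gains.

**Proposition 2.**

1. *Let $z$ attain the minimum defining $B$, and let $\bar z=\max_a\sum_{b\ne a}z_{ab}$. Every scheme satisfies $IR_k(\pi)\le B+\bar z\sqrt{n|S|/k}$.*
2. *If $u_S(\omega,a)=\alpha u_R(\omega,a)+f_1(\omega)+f_2(a)$ with $\alpha\ge0$, then $V_k\le B$ for every $k$.*

Suppose $V_\infty>B$ and $0<\epsilon<V_\infty-B$. Part 1 and the synonym construction show that $\Theta(k)$ signals are necessary and sufficient for an $\epsilon$-optimal scheme as $k\to\infty$. We next show that this case is typical.

Let $F=\sum_\omega\mu(\omega)\max_au_S(\omega,a)$, the reward of a sender who chooses the action directly.

**Theorem 2.** *Fix $m\ge2$ and a density on $[0,1]^{2m}$ that is bounded above and away from zero. Draw the utilities of $n$ states independently from this density, and let $\mu$ be uniform. With probability tending to one as $n\to\infty$,*

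$$B=F\qquad\text{or}\qquad V_\infty>B.$$

*For the uniform density, $\mathbb P[V_\infty>B]\to1-m^{-m}$.*

The uniform density is the one used for the random games in [2]. The theorem concerns the strictness of the gain, which may be small.

*Proof sketch.* If $V_\infty\le B$, some optimal dual vector $\phi_z$ lies above $W$. If also $B<F$, some obedience constraint has a price $z_{ab}$ that is not too small. We mix a little of a state that violates this constraint into a nearly neutral state. A receiver with few samples usually misses the first state. The sender thus avoids paying the price, and $W$ exceeds $\phi_z$ at this mixture. □

## VI. Computing near-optimal schemes

### A. An algorithm for a fixed number of actions

The input is rational. We represent a scheme as a list of signal vectors with multiplicities in binary.

**Theorem 3.** *Fix $m$ and $\epsilon$, and let $L$ be as in Theorem 1. A randomized algorithm takes a game with $m$ actions and integers $K\ge1$ and $k>LK$. It runs in time polynomial in the size of the game, $K$, and $\log k$, and returns a scheme $\pi$ with*

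$$\mathbb E\,IR_k(\pi)\ \ge\ \Lambda(K)-\epsilon\ \ge\ \widetilde V_K-\epsilon\ \ge\ V_{K+1}-\epsilon-\delta_K.$$

The expectation is over the algorithm's randomness. The algorithm rests on a convex cover.

**Lemma 3.** *Fix $m$ and a rational $\eta$. In time polynomial in $K$ and the size of the game, we can list polytopes $P_\tau$ that cover $\{\theta\ge0:0<|\theta|\le K\}$. Any two nonzero points $\theta,\theta'$ of one polytope satisfy $\mathsf{TV}(q_\theta,q_{\theta'})\le C_m\eta$.*

The algorithm has three steps.

1. For each polytope with a nonzero point, estimate the action distribution at that point by simulation. Call the estimate $\hat q_\tau$.
2. Solve the linear program
$$\max\ \frac1K\sum_{\tau,a}\hat q_\tau(a)\langle u_S^a,X_\tau\rangle\quad\text{s.t.}\quad w_\tau\ge0,\ \ X_\tau\in w_\tau P_\tau,\ \ X_\tau\le w_\tau K\mu,\ \ \sum_\tau X_\tau\le K\mu.\tag{4}$$
3. Round the multiplicities $w_\tau$ and repair the intensities $X_\tau/w_\tau$, as in the proof of Theorem 1.

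For nondegenerate games, the extra samples become unnecessary after polynomially many rounds. Let $\mu_{\min}=\min_\omega\mu(\omega)$ and

$$\gamma=\min_a\ \max_{0\le v\le\mu}\ \min_{b\ne a}\ \langle u_R^a-u_R^b,v\rangle.$$

This margin is positive exactly when each action is the unique best response to some belief.

**Corollary 1.** *Suppose $\gamma>0$, and let $K_0=\lceil4m^2n/(\epsilon^4\gamma^2\mu_{\min})\rceil$. For every $k>LK_0$, the algorithm with $K=K_0$ achieves $\mathbb E\,IR_k(\pi)\ge V_k-4\epsilon$. Moreover, $|V_k-V_\infty|\le4\epsilon$.*

### B. Hardness without extra samples

**Theorem 4.** *There is an absolute constant $\epsilon_0>0$ such that the following hold, with $K$ given in unary.*

1. *Approximating $V_{K+1}$ or $\widetilde V_K$ within $\epsilon_0$ is NP-hard.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns a scheme $\pi$ and a round $k$ with $K\le k-1\le(1+\epsilon_0)K$ and $\mathbb E\,IR_k(\pi)\ge V_{K+1}-\epsilon_0$.*

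*Both claims hold for games with three actions, $\Delta\le9$, and a state-independent sender utility in $\{0,1\}$.*

*Proof sketch.* The states are the vertices and triples of a matching instance. The sender is paid when the sampled vertices exactly account for the sampled triples. Vertex samples are scarce, so the best scheme gives one signal to each triple of a maximum matching. □

### C. Comparing against Stackelberg games

In the corresponding Stackelberg game, a leader chooses any distribution $y$ on $\Omega$. The follower responds to $K+1$ samples from $y$.

**Corollary 2.** *For fixed $m$ and $\epsilon$, a randomized algorithm finds a leader strategy whose expected reward is within $\epsilon+2\delta_K$ of optimal, at the same sample size. It runs in time polynomial in $K$ and the size of the game.*

For bounded $\Delta$ and large $K$, the Stackelberg problem thus admits an approximation scheme, while persuasion does not unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This is a computational counterpart of the sample complexity separation in [2].

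## VII. Conclusion

We characterized the optimal reward of a sender whose scheme is inferred from samples. We also gave a design algorithm for a fixed number of actions and showed that it needs extra samples. When the sender chooses the signal space, neither the persuasion value nor the restriction to action recommendations need be valid in the limit.

The exponent of the running time grows with $m$ and $1/\epsilon$, and we make no claim of practical efficiency. We leave open the smallest possible $L$ and whether two-action games require extra samples.

## Appendix: Expanded proofs

### Proof of Proposition 1

We first show that the receiver's action rarely changes when a few samples are added. Fix a posterior $y$ and a coordinate $d_j\not\equiv0$, scaled so that $\max_\omega|d_j(\omega)|=1$. Let $X=d_j(\omega)$ for $\omega\sim y$, and let $\sigma^2$ be its variance. Let $T_h$ be the $h$-th partial sum of independent copies of $X$.

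For $1\le h<h'$, put $\rho=(h'-h)/h\ge1/h$. We claim that

$$\mathbb P[\operatorname{sgn}T_h\ne\operatorname{sgn}T_{h'}]\le C\Delta^2\min\{1,\rho\}^{1/3}.\tag{5}$$

We may assume $\rho\le1$. There are three cases.

*Case 1: $\sigma\sqrt h\ge\rho^{-1/3}$.* The variable $G=T_{h'}-(1+\rho)T_h$ has mean zero and variance at most $2\rho h\sigma^2$. A sign change implies $|T_h|\le|G|$. Chebyshev's inequality gives $\mathbb P[|G|>\rho^{1/3}\sigma\sqrt h]\le2\rho^{1/3}$. The Berry–Esseen theorem gives

$$\mathbb P\big[|T_h|\le\rho^{1/3}\sigma\sqrt h\big]\le\rho^{1/3}+\frac{C}{\sigma\sqrt h}\le C\rho^{1/3}.$$

*Case 2: $|\mathbb EX|\ge1/(2\Delta)$.* By Chebyshev's inequality, each sum has the sign of $\mathbb EX$ except with probability $4\Delta^2/h\le4\Delta^2\rho$.

*Case 3: neither condition holds.* Nonzero values of $X$ have magnitude at least $1/\Delta$, so $\mathbb P[X\ne0]\le4\Delta^2\sigma^2$. The $\rho h$ new terms all vanish except with probability $4\Delta^2\sigma^2\rho h\le4\Delta^2\rho^{1/3}$. This proves (5).

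Now take a signal with probability $p$, and set $\lambda=Kp$. Let $H=1+\mathsf{Bin}(K,p)$ and $H'=1+\mathsf{Poi}(\lambda)$ be independent. We have $\mathbb E(H-H')^2\le2\lambda$ and $\mathbb E[H'^{-2}]\le2/\lambda^2$. By Cauchy–Schwarz,

$$\mathbb E\min\Big\{1,\frac{|H-H'|}{\min(H,H')}\Big\}\le2\,\mathbb E\frac{|H-H'|}{H'}\le\frac4{\sqrt\lambda}.$$

Use the first $H$ and the first $H'$ terms of one sample sequence. By (5), Jensen's inequality, and a union bound over $j$, the resulting actions differ with probability at most $Cr\Delta^2\lambda^{-1/6}$.

We use this bound when $p>K^{-1/7}$ and Fact 1 otherwise. Every signal then has action distributions within $\delta_K$ under the two horizons. Summing with weights $p_s$ proves the result. ∎

### Proof of Lemma 1

Let $I=\{j:t_j>0\}$, and rescale the coordinates so that $t_j=1$ on $I$. Small states have $|d_j|\le1$ on $I$ and $d_j=0$ elsewhere. For $j\in I$, condition (a) gives

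$$\sigma_j^2:=\sum_\omega\theta(\omega)\min\{1,d_j(\omega)^2\}\ge M,\qquad\ell_j:=\eta\sigma_j\ge\eta^{-3}.$$

For $u\in[0,1]$, let $T^u=\sum_\omega Z^u(\omega)d(\omega)$, where $Z^u$ has independent Poisson coordinates with means $(1-u)\theta+u\theta'$.

*Smoothing.* Fix a nonempty box $Q$. Form $Q^+$ by extending its $j$-th side by $\ell_j$ at both ends, for each $j\in I$. Let $U$ have independent coordinates, where $U_j/\ell_j$ has a fixed smooth density supported on $[-1,1]$ for $j\in I$, and $U_j=0$ otherwise.

Set $f(x)=\mathbb P[x+U\in Q^+]$. This function is a mixture of box indicators and equals one on $Q$. For $i\le3$ and indices in $I$,

$$|\partial_{j_1}\cdots\partial_{j_i}f|\le\frac{C}{\ell_{j_1}\cdots\ell_{j_i}}.$$

If $x\notin Q$ and $f(x)>0$, then some $x_j$ with $j\in I$ lies within $2\ell_j$ of an endpoint of the $j$-th side. Fact 2 therefore gives

$$\mathbb Ef(T^0)\le\mathbb P[T^0\in Q]+Cr\eta.\tag{6}$$

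*Interpolation.* Differentiating the Poisson probabilities gives

$$\frac{d}{du}\mathbb Ef(T^u)=\sum_\omega\big(\theta'(\omega)-\theta(\omega)\big)\,\mathbb E\big[f(T^u+d(\omega))-f(T^u)\big].$$

By (b), the large states contribute at most $2\eta$ in absolute value. Here we use that $f$ is a mixture of box indicators and that $\mathbb R^r$ is itself a box.

For the small states, expand $f$ to second order around $T^u$. By (d), the first- and second-order terms contribute at most $C_m\eta^3$. Condition (d) also gives $\sum_{\omega\text{ small}}(\theta+\theta')(\omega)\,d_j(\omega)^2\le2\sigma_j^2+1$. The remainders thus total at most

$$C_m\sum_{j\in I}\ \sum_{\omega\text{ small}}(\theta+\theta')(\omega)\frac{|d_j(\omega)|^3}{\ell_j^3}\le C_m\sum_{j\in I}\frac{2\sigma_j^2+1}{\eta^3\sigma_j^3}\le C_m\eta.$$

Integrating over $u$ and using (6), we obtain $\mathbb P[T^1\in Q]\le\mathbb P[T^0\in Q]+C_m\eta$ for every box.

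*The initial sample.* Translates of boxes are boxes. The last inequality therefore survives adding the same independent vector to both sums. By (c), changing the law of the initial sample costs a further $\eta$. Each of the $3^r$ sign patterns is a box, and the pattern determines the action. Summing the positive differences over the patterns bounds the total variation distance by $C_m\eta$. ∎

### Proof of Lemma 2

Use the canonical thresholds of $\theta$, and define

$$\Psi(\omega)=\big(1,\ \mathbf 1\{\omega\text{ is large}\},\ \Phi_t(\omega)\big).$$

This vector has at most $D=2+r+r^2$ coordinates. Set $\zeta=\eta/(3rM)$ and $\xi=\eta\zeta/D$. For $E\subseteq\Omega$, define the seminorm

$$\|v\|_E=\sum_{\omega\in E}\theta(\omega)\,|\langle v,\Psi(\omega)\rangle|.$$

On the span of $\{\Psi(\omega):\theta(\omega)>0\}$, the function $\|\cdot\|_\Omega$ is a norm. Choose a basis $v_1,v_2,\ldots$ of this span, consisting of unit vectors, with the largest absolute determinant. By Cramer's rule, the coordinates of any $v$ in this basis have magnitude at most $\|v\|_\Omega$. Hence

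$$\|v\|_O\le\|v\|_\Omega\sum_i\|v_i\|_O.$$

This inequality holds for all $v$, because components orthogonal to the span affect neither side.

The sum on the right has mean at most $D\xi$. By Markov's inequality, it is at most $\zeta$ with probability at least $1-\eta$. On this event,

$$\|v\|_O\le\zeta\|v\|_\Omega\le2\zeta\|v\|_{\Omega\setminus O}\qquad\text{for all }v.\tag{7}$$

The last expression is the support function of the compact convex set

$$\Big\{\sum_{\omega\notin O}\beta_\omega\theta(\omega)\Psi(\omega):\ |\beta_\omega|\le2\zeta\Big\}.$$

The vector $\sum_{\omega\in O}\theta(\omega)\Psi(\omega)$ has inner product at most $\|v\|_O$ with each $v$. By (7) and separation, it belongs to this set.

Take the corresponding coefficients $\beta_\omega$. Set $\theta'(\omega)=(1+\beta_\omega)\theta(\omega)$ outside $O$, and set $\theta'=0$ on $O$. Applying (7) to the first two coordinate vectors gives $\theta(O)\le\zeta|\theta|$ and $\theta^{\rm lg}(O)\le\zeta|\theta^{\rm lg}|$. Since $|\theta^{\rm lg}|\le rM$ and $3\zeta rM=\eta$, we obtain

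$$0\le\theta'\le(1+\eta)\theta,\qquad\sum_\omega(\theta'-\theta)(\omega)\Psi(\omega)=0,\qquad|\theta'-\theta|\le\eta|\theta|,\qquad|\theta'^{\,\rm lg}-\theta^{\rm lg}|\le\eta.$$

These conditions, together with $\theta'=0$ on $O$, form a linear program of polynomial size. Any solution has $|\theta'|=|\theta|$ and satisfies the hypotheses of Lemma 1. Therefore

$$g(\theta)-g(\theta')\le|\theta|\,\mathsf{TV}(q_\theta,q_{\theta'})+|\theta-\theta'|\le C_m\eta|\theta|.\qquad∎$$

### Proof of Theorem 1

Taking $w_s=1$ and $\theta_s=Kx_s$ in (3) shows that $\widetilde V_K\le\Lambda(K)$.

*Rounding.* Fix a feasible family $(w_i,\theta_i)$ with objective value $v$. Let $L'=(k-1)/K$, and assume $L'\ge2\eta^{-2}\log(1/\xi)$. Independently for each $i$, round $(1-3\eta)L'w_i$ to an adjacent integer $N_i$, preserving its mean. Define the set of overloaded states

$$O=\Big\{\omega:\ \sum_iN_i\frac{\theta_i(\omega)}{K\mu(\omega)}>(1-\eta)L'\Big\}.$$

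Condition on the value of any one $N_i$. Since every intensity is at most $K\mu$, the displayed sum is a sum of independent variables in $[0,1]$, some of them constant. Its mean is at most $(1-3\eta)L'+1\le(1-2\eta)L'$. The Chernoff bound gives

$$\mathbb P[\omega\in O\mid N_i]\le e^{-\eta^2L'/2}\le\xi.$$

Thus, conditionally on $N_i$, Lemma 2 repairs $\theta_i$ with probability at least $1-\eta$.

For each repaired intensity, create $N_i$ signals with vector $\theta_i'/(k-1)$. These signals use no overloaded state. They use at most $(1+\eta)(1-\eta)\mu(\omega)$ of any other state. Assigning the remaining probability to one more signal gives a valid scheme $\pi$.

Each repaired signal has probability at most $1/L'\le\eta$. By Fact 1 and Lemma 2, it contributes at least $(g(\theta_i)-C_m\eta|\theta_i|)/(k-1)$ to $IR_k(\pi)$. The remaining signal contributes a nonnegative amount. Since $\sum_iw_i|\theta_i|\le K$,

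$$\mathbb E\,IR_k(\pi)\ge\frac{1-3\eta}K\sum_iw_i\big[(1-\eta)g(\theta_i)-C_m\eta|\theta_i|\big]\ge v-C_m\eta.\tag{8}$$

Choose $\eta$ to be a sufficiently small multiple of $\epsilon$, depending only on $m$. This gives the stated $L$ and the inequality $V_k\ge\Lambda(K)-\epsilon$.

*The limit.* Rescaling the multiplicities shows that $\Lambda$ is nondecreasing. The inequalities just proved and Proposition 1 then give $\lim_kV_k=\lim_K\Lambda(K)$.

In (3), we may require $\sum_iw_i\theta_i=K\mu$, because any unused supply is an admissible intensity and $g\ge0$. Write $\theta_i=\lambda_iy_i$ with $|y_i|=1$, and set $p_i=w_i\lambda_i/K$. The program becomes

$$\sup\Big\{\sum_ip_i\frac{g(\lambda_iy_i)}{\lambda_i}:\ p_i\ge0,\ \ \sum_ip_iy_i=\mu,\ \ \lambda_iy_i\le K\mu\Big\}.$$

As $\mu$ has full support, each finite family satisfies the last constraint for large $K$. The limit is therefore $\operatorname{cav}W(\mu)$. ∎

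### Proof of Proposition 2

By (1), every action $a$ and vector $x\ge0$ satisfy

$$\langle u_S^a,x\rangle\le\langle\phi_z,x\rangle+\bar z\,R(x,a).$$

Apply this to each pair $(x_s,\hat a_s)$ and sum. Equation (2) and the bound $\sum_s\sqrt{p_s}\le\sqrt{|S|}$ prove part 1.

For part 2, draw $s$ with probability $p_s$, and write $y,\hat y,\hat a$ for its posterior, estimate, and action. We have $\mathbb E[\hat y\mid s]=y$. The law of $\hat y$ thus has finite support and mean $\mu$, so it is the posterior law of some scheme. Hence $\mathbb E\langle u_S^{\hat a},\hat y\rangle\le B$.

Let $U(x)=\max_a\langle u_R^a,x\rangle$. The terms $f_1$ and $f_2$ contribute zero to the following expectation, so

$$\mathbb E\langle u_S^{\hat a},\hat y-y\rangle=\alpha\,\mathbb E\langle u_R^{\hat a},\hat y-y\rangle\ge\alpha\,\mathbb E[U(\hat y)-U(y)]\ge0.$$

The last step is Jensen's inequality. Thus $IR_k(\pi)=\mathbb E\langle u_S^{\hat a},y\rangle\le B$. ∎

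### Proof of Theorem 2

In this proof, constants may depend on $m$ and the density. Almost surely, neither player has tied payoffs in any state. Each of the following three events has probability tending to one.

- **(E1)** For each $a$, sum the gap between the receiver's two best payoffs over the states where the receiver ranks $a$ first. This sum is at least $n/z_0$, for a constant $z_0\ge1$. This follows from the law of large numbers.
- **(E2)** In at most $n^{2/5}$ states, the sender's two best payoffs are within $2mn^{-2/3}$. The expected number of such states is $O(n^{1/3})$, so Markov's inequality applies.
- **(E3)** For $a\ne b$, let $T_{ab}$ be the sum of $u_R(\omega,a)-u_R(\omega,b)$ over the states where the sender ranks $a$ first. Then $|T_{ab}|>n^{2/5}$ for all pairs. This follows from the Berry–Esseen theorem.

Set $\alpha=1/(10mz_0)$, $\rho=1/(40m)$, and $\beta=\rho/(13m)$. Let **(E4)** be the event that, for each ordered pair $a\ne b$ and each power of two $t\in[n^{-2/3}/2,\,z_0]$, states of the following two kinds exist.

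- At $\omega_1$, the receiver ranks $a$ first and $b$ second, and all receiver payoffs lie within $\beta\alpha$ of each other. The sender ranks $b$ first, and $u_S(\omega_1,b)-u_S(\omega_1,a)\le\beta t\alpha$.
- At $\omega_2$, the receiver ranks $b$ first and $a$ last, with a payoff difference in $[\alpha/2,\alpha]$. The sender ranks $a$ first and $b$ second, with a payoff difference in $[4mt\alpha,5mt\alpha]$.

Since $5mt\alpha\le1/2$, each kind has probability at least $ct$ for a constant $c>0$. Thus (E4) fails with probability $O(e^{-cn^{1/3}/2}\log n)$.

Assume (E1)–(E4), and suppose that $V_\infty\le B<F$. We derive a contradiction.

*Step 1: an optimal dual vector lies above $W$.* A supporting hyperplane of $\operatorname{cav}W$ at $\mu$ gives a vector $\phi$ with $\langle\phi,y\rangle\ge W(y)$ for all $y$ and $\langle\phi,\mu\rangle=V_\infty$.

If $a$ is the unique best response to $y$, letting $\lambda\to\infty$ gives $W(y)\ge\langle u_S^a,y\rangle$. By (E1), such beliefs exist. They are therefore dense among the beliefs at which $a$ is a best response. Hence $\langle\phi-u_S^a,x\rangle\ge0$ on the cone

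$$\{x\ge0:\ \langle u_R^a-u_R^b,x\rangle\ge0\text{ for all }b\}.$$

Applying Farkas' lemma for each $a$ gives $z\ge0$ with $\phi\ge\phi_z$. Since $B\le\langle\phi_z,\mu\rangle\le\langle\phi,\mu\rangle\le B$, we conclude that $\phi=\phi_z$ and that $z$ is optimal.

*Step 2: bounding the largest multiplier.* Let $z_{ab}$ be the largest entry of $z$. We have $\phi\ge0$ and $\langle\phi,\mu\rangle\le1$. Wherever the receiver ranks $a$ first, $\phi(\omega)$ is at least $z_{ab}$ times the gap in (E1). Thus $z_{ab}\le z_0$.

Suppose $z_{ab}<n^{-2/3}$. By complementary slackness, an optimal recommendation scheme uses only actions that attain the maximum in (1). It therefore recommends the sender's favorite action outside the states counted in (E2). Its obedience constraints imply $T_{a'b'}\ge-n^{2/5}$ for all pairs, and (E3) then gives $T_{a'b'}>0$. So recommending the sender's favorite action everywhere is obedient, contrary to $B<F$.

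We can thus choose $t$ as in (E4) with $t\le z_{ab}<2t$.

*Step 3: violating the dual bound.* Take the states $\omega_1,\omega_2$ for $(a,b,t)$. The sum in (1) has magnitude at most $2mt\beta\alpha$ at $\omega_1$ and at most $2mt\alpha$ at $\omega_2$. For action $a$ at $\omega_2$, it is at most $-t\alpha/2$. Hence

$$\phi(\omega_1)\le u_S(\omega_1,a)+3m\beta t\alpha,\qquad\phi(\omega_2)\le u_S(\omega_2,a)-t\alpha/2.$$

Let $y$ put mass $\rho$ on $\omega_2$ and the rest on $\omega_1$. By the choice of $\beta$,

$$\langle\phi,y\rangle<\langle u_S^a,y\rangle-\rho t\alpha/4.$$

Now take $\lambda=1$, so that the receiver has two samples on average. Any third action is worse for the receiver than $b$ in both states, so the receiver plays $a$ or $b$. They play $b$ only after sampling $\omega_2$, which has probability at most $2\rho=1/(20m)$. Playing $b$ in place of $a$ costs the sender at most $5mt\alpha\rho$. Thus

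$$W(y)\ge\langle u_S^a,y\rangle-\rho t\alpha/4>\langle\phi,y\rangle,$$

which contradicts Step 1.

*The uniform density.* We have $B=F$ exactly when recommending the sender's favorite action is obedient. Condition on $u_S$. With probability tending to one, each action is the sender's favorite in some state. The receiver's best responses on these $m$ disjoint sets of states are independent and uniform on $A$. Hence $\mathbb P[B=F]\to m^{-m}$. On this event, $V_\infty\le F=B$. ∎

### Proof of Lemma 3

An index $\tau$ consists of four items.

1. Thresholds $t$, with $t_j\in\{0\}\cup\{|d_j(\omega)|:\omega\in\Omega\}$.
2. A measure $\nu$ that is zero or proportional to the uniform distribution on a multiset of $N$ large states. Its total mass is a multiple of $\eta/4$ in $[0,rM]$.
3. The uniform distribution $\bar y$ on a multiset of $N$ states.
4. An integer vector $c$ with entries in $[-K,K]$, of the same length as $\Phi_t$.

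Here $N$ comes from Fact 3 with accuracy $\eta/(4rM)$, so it depends only on $m$ and $\eta$. The number of indices is polynomial in $n$ and $K$.

Let $P_\tau$ consist of the vectors $\theta\ge0$ with $|\theta|\le K$ that satisfy condition (a) of Lemma 1 and

$$\|\theta^{\rm lg}-\nu\|_\square\le\frac\eta2,\qquad\big\|\theta-|\theta|\bar y\big\|_\square\le\frac\eta2|\theta|,\qquad\Big\|\sum_\omega\theta(\omega)\Phi_t(\omega)-c\Big\|_\infty\le\frac12.$$

Boxes select at most $(n+1)^{2r}$ distinct sets of states, and we can enumerate them. Thus $P_\tau$ has an explicit description by polynomially many linear inequalities. Any two of its nonzero points satisfy the hypotheses of Lemma 1.

To cover a given $\theta$, choose its canonical thresholds, so that $|\theta^{\rm lg}|\le rM$. If $\theta^{\rm lg}=0$, take $\nu=0$. Otherwise, obtain $\nu$ by rounding $|\theta^{\rm lg}|$ down to a multiple of $\eta/4$ and applying Fact 3 to $\theta^{\rm lg}/|\theta^{\rm lg}|$. Each operation costs at most $\eta/4$. Obtain $\bar y$ by applying Fact 3 to $\theta/|\theta|$, and obtain $c$ by rounding the moments. ∎

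### Proof of Theorem 3

Simulating a count vector takes time polynomial in $K$ and the input size. With polynomially many simulations, all estimates $\hat q_\tau$ are accurate within $\eta$ in total variation, except with probability $\eta$. On this event, Lemma 3 gives

$$\Big|g(\theta)-\sum_a\hat q_\tau(a)\langle u_S^a,\theta\rangle\Big|\le C_m\eta|\theta|\qquad\text{for all nonzero }\theta\in P_\tau.\tag{9}$$

We express $X_\tau\in w_\tau P_\tau$ by multiplying the right-hand sides of the inequalities for $P_\tau$ by $w_\tau$. Thus (4) is a feasible linear program of polynomial size with bounded objective. In it, $w_\tau=0$ forces $X_\tau=0$.

Given a feasible family for (3), assign each $\theta_i$ to a polytope that contains it. Let $w_\tau$ and $X_\tau$ be the sums of $w_i$ and $w_i\theta_i$ over the indices assigned to $\tau$. By convexity, this solution is feasible for (4). By (9), the value of (4) is at least $\Lambda(K)-C_m\eta$.

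Conversely, an optimal solution of (4) gives the feasible family $(w_\tau,X_\tau/w_\tau)$ for (3), where we omit terms with $X_\tau=0$. By (9) again, its objective is at least $\Lambda(K)-C_m\eta$.

We apply the rounding procedure from the proof of Theorem 1 to this family. The procedure solves one repair program per polytope. Equation (8) gives $\mathbb E\,IR_k(\pi)\ge\Lambda(K)-C_m\eta$, including the event that the estimates fail. We take $\eta$ small enough, and fix the constant in $L$ large enough for both theorems. The remaining inequalities follow from Theorem 1 and Proposition 1. ∎

### Proof of Corollary 1

Let $K=K_0$ and $k>LK$. We may assume $L\ge1/\epsilon$. We show that $\Lambda(K)\ge IR_k(\pi)-3\epsilon$ for every scheme $\pi$.

Call a signal *rare* if $(k-1)p_s\le K\mu_{\min}$. A rare signal has $p_s\le\epsilon$, and its intensity $\theta_s=(k-1)x_s$ is at most $K\mu$. By Fact 1, its reward is within $\epsilon p_s$ of $g(\theta_s)/(k-1)$. Include $\theta_s$ in (3) with multiplicity $(1-\epsilon)K/(k-1)$.

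Merge the other signals by action, setting $X_a=\sum_{s\text{ not rare}}\mathbb P[\hat a_s=a]\,x_s$. By (2), every $b$ satisfies

$$\langle u_R^b-u_R^a,X_a\rangle\le\sqrt{\frac n{K\mu_{\min}}}\le\frac{\epsilon\gamma}{2m}.$$

Let $v_a$ attain the maximum for action $a$ in the definition of $\gamma$, and set $X_a'=(1-\epsilon)X_a+\epsilon v_a/m$. At $X_a'$, action $a$ beats every other action by at least $\epsilon\gamma/(2m)$. The Poisson version of (2) and Markov's inequality give

$$1-q_{KX_a'}(a)\le\frac{2m}{\epsilon\gamma}\sqrt{\frac nK}\le\epsilon.$$

Include each $KX_a'$ with multiplicity one. The resulting family is feasible, and its objective is at least $(1-\epsilon)^2IR_k(\pi)-\epsilon\ge IR_k(\pi)-3\epsilon$.

Theorem 3 now gives the first claim. Together with Theorem 1, we have $\Lambda(K_0)-\epsilon\le V_k\le\Lambda(K_0)+3\epsilon$ for all $k>LK_0$. The limit $V_\infty$ lies in the same interval, which proves the second claim. ∎

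### Proof of Theorem 4

We reduce from three-dimensional matching in which each vertex belongs to at most three triples. Approximating the maximum matching size $\nu$ within some constant factor greater than one is NP-hard [20], [21].

Let $\mathcal V$ be the vertices, none of them isolated, and let $\mathcal T$ be the triples. Then $|\mathcal V|\le3|\mathcal T|$. Each triple meets at most six others, so $\nu\ge|\mathcal T|/7$.

Fix a small constant $\lambda\le1/3$ whose reciprocal is an integer. By taking disjoint copies of the instance, we may assume that $K=|\mathcal T|+\lambda|\mathcal V|$ is an integer larger than any given constant. We have $\nu/K\ge1/14$.

*The game.* The states are $\mathcal V\cup\mathcal T$. Each vertex has prior probability $\lambda/K$, and each triple has prior probability $1/K$. Number the vertices $1,\ldots,|\mathcal V|$, put $Q=16K$, and define

$$c(v)=1+Q^{-v},\qquad c(T)=-\sum_{v\in T}c(v),\qquad\kappa=\frac{Q^{-|\mathcal V|}}{10K}.$$

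The receiver has actions $0,+,-$ with utilities $0$, $c-\kappa$, and $-c-\kappa$. A common affine rescaling puts these in $[0,1]$. The sender earns one for action $0$ and zero otherwise. All numbers have polynomial length. Since $1\le|c(\omega)|\le4$ and $\kappa\le1/2$, we may take $\Delta=9$.

For a count vector $N$, let $D_v=N(v)-\sum_{T\ni v}N(T)$. Call $N$ *balanced* if every $D_v$ is zero. We have

$$\langle c,N\rangle=\sum_vD_v+\sum_vD_vQ^{-v}.$$

If $|N|\le5K$, this is a base-$Q$ expansion whose integer digits have magnitude below $Q$. It vanishes exactly when $N$ is balanced. Otherwise, its magnitude is at least $Q^{-|\mathcal V|}\ge2\kappa|N|$. So for $1\le|N|\le5K$, the receiver plays $0$ exactly when $N$ is balanced.

Fix an integer $K'\in[K,(1+\lambda)K]$. For $|\theta|\le K'$, Chebyshev's inequality gives $\mathbb P[|Y+Z|>5K]\le1/K$. The Poisson identity $\mathbb E[Z(\omega)f(Z)]=\theta(\omega)\,\mathbb Ef(Z+\mathbf 1_\omega)$ then shows that $g(\theta)$ is within $|\theta|/K$ of

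$$g_0(\theta)=\mathbb E\big[|Z|\,\mathbf 1\{Z\text{ is balanced}\}\big].$$

*Lower bound at horizon $K$.* Give each triple of a maximum matching its own signal, with intensity one on the triple and $\lambda$ on each of its vertices. Put the remaining supply in one more signal. Counting only the event that each of the four states appears once, we obtain

$$\sum_sg_0(\theta_s)\ge4\lambda^3e^{-1-3\lambda}\,\nu.\tag{10}$$

*Upper bound at horizon $K'$.* Take any scheme, with intensities $\theta_s=K'x_s$. Let $\lambda'=\lambda K'/K$ and $b_s=\sum_T\theta_s(T)$. Then $\sum_s\theta_s(v)=\lambda'$ for each vertex, and $\sum_sb_s\le2|\mathcal T|$.

A balanced vector with $j$ triple samples has $4j$ samples in total. Given the triple counts, the required vertex counts occur with probability at most $\lambda'^{\,3j}$. The terms with $j\ge2$ thus contribute at most $4b_s\lambda'^{\,6}$ to $g_0(\theta_s)$.

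Let $T_s$ maximize $\prod_{v\in T}\theta_s(v)$ over triples $T$. The term with $j=1$ is at most

$$4b_se^{-b_s}\prod_{v\in T_s}\theta_s(v)\le\frac4e\prod_{v\in T_s}\theta_s(v).$$

Assign each vertex independently to a signal, choosing $s$ with probability $\theta_s(v)/\lambda'$. The signals that receive all of $T_s$ have pairwise disjoint triples. Taking expectations gives $\sum_s\prod_{v\in T_s}\theta_s(v)\le\lambda'^{\,3}\nu$. Therefore

$$\sum_sg_0(\theta_s)\le\frac4e\lambda'^{\,3}\nu+8\lambda'^{\,6}|\mathcal T|.\tag{11}$$

*The gap.* Take $K$ large enough that $\delta_K+1/K\le\lambda^4$. Put $G=4\lambda^3\nu/(eK)$, so that $G\ge\lambda^3/10$. By (10), (11), and Proposition 1,

$$\min\{V_{K+1},\widetilde V_K\}\ge(1-C\lambda)G,\qquad\max\{V_{K'+1},\widetilde V_{K'}\}\le(1+C\lambda)G.$$

Set $\epsilon_0=\lambda^4$. An additive $\epsilon_0$-approximation of either value determines $\nu$ within a factor $1+C\lambda$. For small enough $\lambda$, this proves part 1.

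An algorithm as in part 2 has expected reward between $(1-C\lambda)G$ and $(1+C\lambda)G$. We can estimate this reward within $\lambda^4$ by repeatedly running the algorithm and simulating its scheme. This gives a randomized polynomial-time approximation of $\nu$ within a factor $1+C\lambda$, and proves part 2. ∎

### Proof of Corollary 2

The proof of Proposition 1, with $p=1$, shows that the reward of each strategy $y$ is within $\delta_K$ of $g(Ky)/K$. For each polytope of Lemma 3, maximize $\sum_a\hat q_\tau(a)\langle u_S^a,\theta\rangle$ over its points with $|\theta|=K$. Return $y=\theta/K$ for the best solution. By (9), its expected reward is within $C_m\eta+2\delta_K$ of optimal. Taking $\eta$ small enough completes the proof. ∎
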